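# Equivariant Hypergraph Neural Networks Are Universal with a Constant Number of Node Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant Hypergraph Neural Networks (EHNN) attach features to sets of nodes and use all permutation equivariant linear maps between such features. Each layer is maximally expressive, but the network is not universal, and the known universal architectures for hypergraphs need $n^{\Omega(n)}$ hidden positions on $n$ nodes. We prove that an unchanged EHNN becomes universal once each input node is replaced by 40 linked copies. This holds for every $n$, for hyperedges of all orders, and for real-valued features. The hidden layers have $2^{O(n)}$ positions, which is polynomial in the input dimension. The proof rests on two combinatorial theorems. First, every hypergraph has a node coloring with 48 colors whose remaining symmetries are those of a tree. Second, color refinement on 40-tuples of node sets identifies every hypergraph. As a consequence, we obtain a simply exponential test for hypergraph isomorphism that performs no computation with groups.

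## 1 Introduction

A hypergraph records relations among any number of entities. On $n$ nodes it is a function on $2^n$ subsets, given up to a renumbering of the nodes. A neural network for such data should ignore the numbering and lose nothing else. The basic question is how large its hidden representation has to be.

Equivariant networks on ordered tuples [12] are universal when their tensor order is high enough [9, 13]. But the order must be linear in $n$ already for graphs [1, 3], and a tensor of that order has $n^{\Omega(n)}$ entries. This is superpolynomial even in the size $2^n$ of a dense hypergraph.

Kim et al. [10] proposed a more economical design, EHNN, whose features live on unordered sets. They showed that its layer exhausts the equivariant linear maps on undirected hypergraphs, with a number of weights that is polynomial in the hyperedge order. Their theorem concerns a single linear layer. It leaves open whether a network on unordered sets can have the full power of a network on tuples.

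We show that it can, after a preprocessing step that increases the number of nodes by a constant factor. We give each node $m$ labeled copies, link the copies of a node to each other, and run an ordinary EHNN. With $m=1$ the network is not universal. With $m=\lceil\log_2 n\rceil$ a single set of copies can encode a numbering of the nodes, so universality is to be expected, but the hidden layers again have at least $n^n$ positions. Our main theorem is that **$m=40$ suffices for all $n$ and all hyperedge orders**. This lowers the size of a universal hidden layer from $n^{\Omega(n)}$ to $2^{O(n)}$. Since the input layer already has $2^n$ positions, only the constant in the exponent can be improved.

## 2 Preliminary and Related Work

We write $[n]=\{1,\dots,n\}$ and $V=[n]$. For a permutation group $\Delta$ and a coloring $x$ of its domain, $\Delta_x$ is the subgroup that preserves all colors.

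**Hypergraphs as Set Functions.** A hypergraph with features is a function $H:2^V\to\mathbb R^d$. It is zero on non-edges, and one channel may serve as an edge indicator. Singletons hold node features and $\emptyset$ holds a global feature. A *simple* hypergraph is a function $H:2^V\to\{0,1\}$. A permutation acts by $(\pi\cdot H)(e)=H(\pi^{-1}e)$, and a map $F$ is equivariant if $F(\pi\cdot H)=\pi\cdot F(H)$. The entry of $F(H)$ at $\emptyset$ is then an invariant.

**Equivariant Hypergraph Neural Networks.** Up to a reparameterization, the layer of Kim et al. [10, Eq. (5)] is

$$L(A)(T)=\sum_{S\subseteq V}A(S)\,w_{|S|,|T|,|S\cap T|}+b_{|T|},\qquad T\subseteq V. \tag{1}$$

We include order $0$, which is the invariant output. An *EHNN* alternates such layers with ReLU MLPs applied at each set. Its *depth* is the number of layers (1), and we call the sets $T$ its *positions*. Throughout, we study this dense layer, which has an output at every set.

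**Universality of Equivariant Networks.** The universality theorems of [9, 13] use tensors of growing order, and that of Ravanbakhsh [16] uses hidden layers containing the regular representation, of size $n!$. To our knowledge, no published construction for general hypergraphs avoids $n^{\Omega(n)}$ positions. Restricted models have been studied through set-based Weisfeiler–Leman tests [14, 18], homomorphism counts [8], and symmetric circuits of bounded support [4]. We pass from separation to approximation by the Stone–Weierstrass argument of [1, 9].

**Hypergraph Isomorphism.** Luks [11] decided hypergraph isomorphism in time $2^{O(n)}$ by dynamic programming over subsets, and Schweitzer and Wiebking [17] computed canonical forms in that time. For graphs, Corneil and Goldberg [5] gave a combinatorial algorithm with this running time. Our outer recursion follows that of Luks.

**Challenges.** The hypergraph algorithms store cosets of permutation groups, and the graph algorithm individualizes a growing list of nodes. A position of our network holds only a bounded number of node sets, so it can do neither. Our main task is to replace a coset by a bounded number of sets.

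## 3 Universal Equivariant Hypergraph Neural Networks

We state the results here with the ideas behind them. Complete proofs are in Appendix A.1.

### 3.1 Hypergraphs with Node Copies

**Definition 1.** The *$m$-fold lift* $\hat H$ of $H$ is the following hypergraph on $V\times[m]$.

- Its first $d$ channels equal $H(e)$ at $e\times\{i\}$, for all $e\subseteq V$ and $i\in[m]$, and vanish elsewhere.
- For each $i\le j$ in $[m]$ it has one more channel, the indicator of the sets $\{(v,i),(v,j)\}$ with $v\in V$.

Thus $\hat H$ consists of $m$ copies of $H$, with labels on the nodes and links between copies of the same node. The construction commutes with permutations of $V$.

**Theorem 1.** *Let $m=40$. Let $F:\mathbb R^{2^V\times d}\to\mathbb R^{2^V\times d'}$ be continuous and equivariant, let $\mathcal K$ be a compact set of inputs, and let $\epsilon>0$. There is an EHNN $\mathcal N$ on $mn$ nodes, of depth $O(n^3)$, such that*

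$$\big\|\mathcal N(\hat H)(e\times\{1\})-F(H)(e)\big\|<\epsilon\qquad\text{for all }H\in\mathcal K\text{ and }e\subseteq V.$$

This covers predictions for nodes, for hyperedges, and for the whole hypergraph. Some preprocessing is necessary:

**Proposition 1.** *There are two non-isomorphic hypergraphs on eight nodes, with hyperedges of order at most four, on which every EHNN has the same invariant output.*

We include this only to show that $m=1$ fails. The phenomenon goes back to Buchwalder [2], who found a regular partition of a power set that is not the orbit partition of a group. Our example uses the sign pattern of the Popescu–Rohrlich box [15].

### 3.2 Reducing Symmetries to Trees

A bounded number of colors cannot destroy all symmetries of a hypergraph, as the edgeless one shows. It can, however, make the remaining symmetries easy to describe.

**Definition 2.** A *colored ultrametric space* $(S,\delta,\kappa)$ is a finite set with a coloring $\kappa$ and a metric satisfying $\delta(u,w)\le\max\{\delta(u,v),\delta(v,w)\}$. A *tree group* is the group of all color-preserving isometries of such a space.

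The name refers to the rooted tree formed by the balls of the space.

**Theorem 2.** *Every hypergraph $H$, with arbitrary features, has a node coloring $x:V\to[48]$ such that $\mathrm{Aut}(H)_x$ is a tree group.*

The statement is false for arbitrary permutation groups, for example for large alternating groups. The proof repeatedly merges nodes into blocks, and uses the color patterns on a block as the colors of the merged node. An alternating group on $b$ points is the expensive case, as it needs about $b$ colors. However, a set function can tell the alternating group from the symmetric group only if each point has at least $b$ states. So it is enough to keep the number of colors a fixed multiple of the number of states.

### 3.3 Color Refinement on Tuples of Sets

**Definition 3.** For an $m$-tuple $\bar X=(X_1,\dots,X_m)$ of subsets of $V$, let

$$c_0(H,\bar X)=\Big((H(X_i))_i,\ (|X_i\cap X_j|)_{i,j}\Big),$$

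$$c_{t+1}(H,\bar X)=\Big(c_t(H,\bar X),\ \big(\{c_t(H,\bar X[Y/i]):Y\subseteq V\}\big)_{i\in[m]}\Big),$$

where $\bar X[Y/i]$ is $\bar X$ with $X_i$ replaced by $Y$.

**Theorem 3.** *For $m=40$ there is $t=O(n^3)$ with the following property. If $c_t(H,\bar X)=c_t(H^*,\bar X^*)$, then some permutation maps $H$ to $H^*$ and $X_1$ to $X_1^*$.*

The proof builds the hypergraph one node at a time. A node $v$ splits the hyperedges into those that avoid it and those that contain it. These form two hypergraphs on the other nodes, and the difficulty is to determine how they are aligned. By Theorem 2, six additional sets reduce each of them to a tree. It remains to identify a pair of trees with common leaves. We do this by a second induction, applying Theorem 2 again at each step so that the number of sets in use does not grow.

### 3.4 Realization as an EHNN

We identify a position $W\subseteq V\times[m]$ with the tuple of sets $X_i=\{v:(v,i)\in W\}$.

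**Proposition 2.** *For every $t$ and every finite set of hypergraphs on $V$, there is an EHNN of depth $2t+2$ that, on the lift of each hypergraph $H$ in the set, outputs a one-hot encoding of $c_t(H,\bar X)$ at every position $\bar X$.*

The construction uses only sums over subsets, sums over supersets, and the identity. So three weight matrices per layer suffice. Theorem 1 follows from Theorem 3 and Proposition 2.

As is usual for universality theorems, Theorem 1 does not bound the number of channels. For separating simple hypergraphs we can bound the whole network.

**Theorem 4.** *Let $m=40$. For each $n$ there is one EHNN $\mathcal N$, with $2^{O(n)}$ neurons in total, such that simple hypergraphs $H,H^*$ on $V$ satisfy $\mathcal N(\hat H)(\emptyset)=\mathcal N(\hat H^*)(\emptyset)$ if and only if they are isomorphic.*

## 4 Consequences

Theorem 3 also has consequences outside of learning.

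**Corollary 1.** *The refinement of Definition 3 decides isomorphism of simple hypergraphs on $n$ nodes in time $2^{O(n)}$.*

Equivalently, it decides whether two Boolean functions agree up to a permutation of their variables, in time polynomial in their truth tables. The time bound is due to Luks [11]. The new point is that the algorithm only sorts and compares colors, and groups appear only in its analysis.

**Corollary 2.** *There is a constant $k$ such that every finite simple hypergraph is defined up to isomorphism by a sentence of monadic second-order logic with $k$ reusable variables, using set inclusion and the predicate "$X$ is a hyperedge".*

In contrast, with variables that range over nodes, $\Omega(n)$ variables are needed already for graphs, even with counting quantifiers [3].

## 5 Conclusion

We proved that EHNN is universal on hypergraphs of all orders after a lift by a constant factor, so that hidden layers of size polynomial in the input dimension suffice. The result concerns expressive power only. The constant is too large for practice, and we make no claim about implementations that keep features only on the input hyperedges. The least sufficient number of copies lies between 2 and 40, and we leave its value open.

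## A Appendix

### A.1 Proofs

#### Extended Preliminary (Cont. from Section 2)

We use the following standard facts on finite groups (see [6]).

- A minimal normal subgroup is a direct product of isomorphic simple groups. If these are nonabelian, the ambient group permutes them transitively, and the normal subgroups of the product are its subproducts.
- A transitive group generated by 3-cycles is alternating.
- For $b\ge7$, every automorphism of $\mathrm{Alt}(b)$ is induced by $\mathrm{Sym}(b)$.

We also use one deeper result, which depends on the classification of finite simple groups.

**Fact** (Duyan, Halasi and Maróti [7, Theorem 2.8]). *Let $M\trianglelefteq G\le\mathrm{Sym}(D)$ be transitive groups on a finite set, where $M$ is a direct product of isomorphic simple groups. Then either $G\ge\mathrm{Alt}(D)$, or some coloring of $D$ with at most 12 colors has trivial stabilizer in $G$.*

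Two devices below are adapted from Lemmas 2.3 and 2.6 of [7]: storing the color of a rigid block on its points, and coloring a grid by a staircase. That work treats transitive groups, and its number of colors grows with $|G|^{1/|D|}$. We obtain a constant by tracking states and by allowing a tree group to remain.

#### Proof of Theorem 2 (Section 3.2)

A *system* $\mathcal S=(\Omega,\tau,s,f)$ consists of a finite set $\Omega$, a coloring $\tau$ of $\Omega$, a number of states $s(\omega)\ge1$ for each point, and an arbitrary function $f$ on the configurations $\sigma\in\prod_{\omega}[s(\omega)]$. Its automorphisms are the permutations $g$ that preserve $\tau$ and $s$ and satisfy $f(\sigma\circ g)=f(\sigma)$ for all $\sigma$. A hypergraph is a system with constant $\tau$ and $s\equiv2$. So Theorem 2 is a special case of the following lemma.

**Lemma 1.** *For every system with automorphism group $\Delta$ there is a coloring $x$, with $x(\omega)\in[24s(\omega)]$, such that $\Delta_x$ is a tree group.*

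*Proof.* We use induction on $|\Omega|$. The trivial group is a tree group, so assume $\Delta\ne1$.

In each case we pass to a system $\mathcal S'$ on a partition $\Omega'$ of $\Omega$ with fewer than $|\Omega|$ blocks. Write $\Delta'=\mathrm{Aut}(\mathcal S')$ and let $B_u$ be the block of $u$. Induction gives a coloring $x'$ and a space $(\Omega',\delta',\kappa')$ whose automorphism group is $\Delta'_{x'}$. We always use the ultrametric

$$\delta(u,v)=1+\delta'(B_u,B_v)\qquad(u\ne v). \tag{2}$$

Its isometries are exactly the permutations that permute the blocks and induce an isometry of $\delta'$.

**Case 1: $\Delta$ contains a transposition.** Let $\Omega'$ consist of the classes of the equivalence relation "$u=v$ or $(u\,v)\in\Delta$". Then $\Delta$ permutes the classes and contains $\mathrm{Sym}(B)$ for each class $B$.

Consider a class $B$ of size $b$ whose points have $s$ states. Give it the color $\tau'(B)=(\tau|_B,s,b)$, where $\tau|_B$ is the common value of $\tau$ on $B$. Its states are the $s'=\binom{s+b-1}{b}$ multisets of size $b$ over $[s]$. The function $f$ depends only on these multisets, which defines $f'$. A permutation lies in $\Delta$ if and only if it permutes the classes and induces an element of $\Delta'$.

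The number of multisets of size $b$ over $[24s]$ is

$$s'\prod_{i=0}^{b-1}\frac{24s+i}{s+i}\ \ge\ 24s'.$$

For each $(s,b)$, fix an injection of $[24s']$ into these multisets. Choose $x$ so that its multiset on $B$ encodes $x'(B)$. Then $g\in\Delta_x$ if and only if $g$ preserves $x$, permutes the classes, and induces an element of $\Delta'_{x'}$. So $\Delta_x$ is the tree group given by (2) and $\kappa(u)=(x(u),\kappa'(B_u))$.

**Merging rigid blocks.** The remaining cases share one construction. Suppose we have a $\Delta$-invariant function $q:\Omega\to\{1,2,\dots\}$, a coloring $y$ with $y(\omega)\in[q(\omega)]$, and a partition $\Omega'$ with fewer than $|\Omega|$ blocks that is preserved by $\Lambda=\Delta_y$. Let $L_B$ be either the trivial group for all blocks $B$, or $\mathrm{Alt}(B)$ for all blocks $B$. Assume that each $L_B$, acting trivially outside $B$, is contained in $\Delta$. Let $s'(B)$ be the number of orbits of $L_B$ on $\prod_{\omega\in B}[s(\omega)]$. Suppose that:

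- **(a)** an element of $\Lambda$ that maps a block to itself fixes it pointwise;
- **(b)** $\prod_{\omega\in B}\lfloor24s(\omega)/q(\omega)\rfloor\ge24s'(B)$ for every block $B$.

We show that the conclusion of the lemma follows.

By (a), the points of a block lie in different $\Lambda$-orbits. So between two blocks in the same $\Lambda$-orbit there is a unique bijection that keeps every point in its $\Lambda$-orbit. We identify such blocks through these bijections, which preserve $\tau,s,q,y$ and match the groups $L_B$.

Let $\tau'(B)$ be the $\Lambda$-orbit of $B$, and let the states of $B$ be the $s'(B)$ orbits of $L_B$. Since each $L_B\le\Delta$, the function $f$ induces a function $f'$ of these states. Every $\tau'$-preserving permutation $h$ of $\Omega'$ has a unique lift $\tilde h$ to $\Omega$ that keeps every point in its $\Lambda$-orbit. This lift preserves $\tau,s,y$, and it preserves $f$ exactly when $h$ preserves $f'$. Hence $\Lambda=\{\tilde h:h\in\Delta'\}$.

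By (b), we can encode $x'(B)$ injectively by values $z(\omega)\in[\lfloor24s(\omega)/q(\omega)\rfloor]$ for $\omega\in B$, using the same code on identified blocks. Put $x=y+q\cdot(z-1)$, so that $x(\omega)\in[24s(\omega)]$. As $\Delta$ preserves $q$,

$$\Delta_x=\Delta_y\cap\Delta_z=\{\tilde h:h\in\Delta'_{x'}\}.$$

This is the tree group given by (2) and $\kappa(u)=(\text{the }\Lambda\text{-orbit of }u,\ \kappa'(B_u))$.

In the applications below, points that are not mentioned form singleton blocks with $q=1$. They satisfy (a) and (b).

**Case 2: $\Delta$ contains a 3-cycle but no transposition.** The 3-cycles in $\Delta$ generate a normal subgroup. It is the direct product of the groups $\mathrm{Alt}(B)$ over its orbits $B$. Take these orbits as blocks, with $L_B=\mathrm{Alt}(B)$. On a block of size $b\ge3$, put $q=b$ and let $y$ be injective. Then (a) holds.

Let $s$ be the number of states of a point of this block $B$. We claim that $b\le s$. A transposition $g$ on $B$ preserves $\tau$ and $s$ but is not in $\Delta$. So $f(\sigma\circ g)\ne f(\sigma)$ for some $\sigma$. If $\sigma$ were not injective on $B$, it would be fixed by a transposition $g'$ on $B$. Since $g'g\in\mathrm{Alt}(B)\le\Delta$, we would get

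$$f(\sigma\circ g)=f(\sigma\circ g'g)=f(\sigma).$$

This contradiction proves the claim. Consequently,

$$s'(B)\le2\binom{s+b-1}{b}\le2\Big(\frac{2es}{b}\Big)^b,\qquad\Big\lfloor\frac{24s}{b}\Big\rfloor^b\ge\Big(\frac{23s}{b}\Big)^b.$$

The ratio of the two bounds is $\frac12\big(\frac{23}{2e}\big)^b\ge\frac12(4.2)^3>24$. This gives (b).

**Case 3: $\Delta$ contains no transposition and no 3-cycle.** We take all $L_B$ trivial. If $q$ is constant on $B$ and divides 24, then (b) becomes

$$(24/q)^{|B|}\ge24. \tag{3}$$

Let $M$ be a minimal normal subgroup of $\Delta$. For an orbit $D$ of $M$, let $G^D$ be the group induced on $D$ by its setwise stabilizer in $\Delta$. The group $M^D$ induced by $M$ is transitive and normal in $G^D$, and it is a direct product of isomorphic simple groups.

*Case 3a: some $M$-orbit $D$ with $|D|\ge2$ has a coloring with at most 12 colors whose stabilizer in $G^D$ is trivial.* Take the $\Delta$-images of $D$ as blocks. They are $M$-orbits, so they are disjoint. Put $q=4$ on them if $|D|\le4$, and $q=12$ otherwise. On each block, let $y$ be a $q$-coloring with trivial stabilizer in the induced group. Then (a) holds, and (3) follows from $6^2\ge24$ and $2^5\ge24$.

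*Case 3b: there is no such orbit.* By the Fact, every $M$-orbit $D$ with $|D|\ge2$ has $|D|\ge13$ and $G^D\ge\mathrm{Alt}(D)$. Hence $M^D=\mathrm{Alt}(D)$. It follows that $M=T_1\times\dots\times T_r$, with all $T_i\cong\mathrm{Alt}(b)$ for one $b\ge13$. Moreover, each nontrivial $M$-orbit has size $b$ and is moved by exactly one factor.

So the supports of the $T_i$ are disjoint, and $\Delta$ permutes them transitively. Each support is a union of the same number $\ell$ of $M$-orbits, which we call *columns*. We have $\ell\ge2$, since otherwise $\Delta$ would contain a 3-cycle.

As $b\ge7$, the actions of $T_i$ on its columns are equivalent. The stabilizer in $T_i$ of a point of its support therefore fixes exactly one point in each column. We call these sets of $\ell$ points *rows*. Each support is thus a $b\times\ell$ grid, and $\Delta$ maps rows to rows and columns to columns. Put $q=2$ on the grids.

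Suppose $\ell\le b$. In each grid, number the columns, give color 2 to exactly $j$ points of the $j$-th column, and give color 1 to the rest. Take the rows as blocks. An element of $\Delta_y$ that preserves a row preserves its grid, and hence each column of that grid. So it fixes the row pointwise. If $\ell>b$, exchange the roles of rows and columns. In both cases (a) holds, and (3) follows from $12^2\ge24$. ∎

#### Proof of Theorem 3 (Section 3.3)

Fix $n$, $d$ and $m=40$.

**Definable functions.** A function $F(H;X_1,\dots,X_j)$ with $j\le m$ is *definable in $t$ rounds* if its value is determined by $c_t(H,\bar X)$, as $H$ ranges over all hypergraphs and $\bar X$ over all $m$-tuples. Nodes are treated as singleton sets. A function specified only under a definable condition takes a dummy value elsewhere. Definition 3 gives three rules.

- **(R1)** The values $H(X_i)$ and $|X_i\cap X_j|$ are definable in 0 rounds. Hence so are inclusion, disjointness, and the relation $X_k=X_i\sqcup X_j$.
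- **(R2)** Variables may be renamed injectively, since the refinement treats all indices alike. Any function of definable functions is definable with no further rounds, provided that they involve at most $m$ variables together.
- **(R3)** If $G(H;\bar X,\bar Y)$ is definable, then the set of its values over all $\bar Y$ is definable in $|\bar Y|$ further rounds.

We mostly use (R3) in the following form. Suppose that a definable condition says when $\bar Y$ is a *witness* for $(H,\bar X)$, and that a witness always exists. Suppose that each witness has a definable *certificate*, whose value alone determines $F(H;\bar X)$. Then $F$ is definable, because it is determined by the set of all certificates. In particular, we may substitute $\emptyset$, $V$, or another variable for an argument, at the cost of one auxiliary variable.

Once a function is known to be definable, the auxiliary variables used to show this are free again. So we only need to count the variables in use at each single step.

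**Structures.** A *structure* $\mathfrak A$ on a finite set $S$ is a function on the subsets of $S$, with arbitrary values. We write $[\mathfrak A,\bar X]$ for the isomorphism class of $\mathfrak A$ together with the sets $X_i\cap S$.

A *family with $a$ parameters* assigns a structure $\mathfrak A(H;\bar P)$ on the set $P_1$ to each $H$ and each $a$-tuple $\bar P$ satisfying a definable condition. It is *readable* if $[\mathfrak A(H;\bar P),\bar X]$ is definable for 8-tuples $\bar X$. The same then holds for shorter tuples, by substituting $\emptyset$.

A 6-tuple $\bar Y$ of subsets of $S$ is *good* for $\mathfrak A$ if $\mathrm{Aut}(\mathfrak A,\bar Y)$ is a tree group. As $48\le2^6$, Lemma 1 shows that every structure has a good tuple.

**Lemma 2.** *One can assign to every good pair $(\mathfrak A,\bar Y)$ a colored ultrametric space $U(\mathfrak A,\bar Y)=(S,\delta,\kappa)$ so that the following hold.*

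1. *For two isomorphic good pairs, a bijection is an isomorphism of the pairs if and only if it is an isomorphism of their spaces.*
2. *The values $\delta(u,v)$ and $\kappa(u)$ are determined by $[\mathfrak A,\bar Y,\{u\},\{v\}]$ and $[\mathfrak A,\bar Y,\{u\}]$, respectively.*

*Proof.* In each isomorphism class of good pairs, choose a representative and a space with the same automorphism group. Transport this space to the other members along isomorphisms. The result does not depend on the isomorphism used, because automorphisms of the representative preserve its space. This gives (2) and the forward direction of (1).

Conversely, let $\varphi$ be an isomorphism of the spaces and $\psi$ an isomorphism of the pairs. Then $\psi^{-1}\varphi$ is an automorphism of the first space, hence of the first pair. So $\varphi$ is an isomorphism of the pairs. ∎

For a readable family with $a$ parameters, goodness, $\delta$ and $\kappa$ are therefore definable, using $a+8$ variables.

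**Lemma 3.** *Suppose that, under a definable condition on an $a$-tuple $\bar P$, definable functions $\delta(H;\bar P,u,v)$ and $\kappa(H;\bar P,u)$ make $P_1$ a colored ultrametric space $U$. If $a+5\le m$, then $[U]$ is definable in $O(n)$ further rounds.*

*Proof.* We show by induction on $j$ that $[U|_Z]$ is definable for all $Z\subseteq P_1$ with $|Z|\le j$. For $|Z|\le1$, it is given by $|Z|$ and $\kappa$.

For $|Z|\ge2$, a witness is a partition $Z=Z_1\sqcup Z_2$ into nonempty sets such that all distances between $Z_1$ and $Z_2$ have one value $\rho$. A witness exists: let $\rho$ be the diameter of $Z$, and let $Z_1$ be an open ball of radius $\rho$ in $Z$. The certificate $(\rho,[U|_{Z_1}],[U|_{Z_2}])$ determines $[U|_Z]$.

This step uses $\bar P,Z,Z_1,Z_2$ and two nodes, and it takes $O(1)$ rounds. Finally, substitute $Z=P_1$. ∎

The next lemma keeps the number of variables from growing.

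**Lemma 4.** *Let $\mathfrak A$ be a readable family with $a$ parameters. If $a+k+11\le m$, then $[\mathfrak A(H;\bar P),\bar X]$ is definable for $k$-tuples $\bar X$, in $O(n)$ further rounds.*

*Proof.* A witness is a good tuple $\bar Y$. Let $U'$ be the space $U(\mathfrak A,\bar Y)$, with each color extended by the memberships of the point in $X_1,\dots,X_k$. This space has $a+k+6$ parameters, so $[U']$ is definable by Lemma 3.

The certificate is $([\mathfrak A,\bar Y],[U'])$. Suppose that two instances have the same certificate. Then their good pairs are isomorphic, and there is an isomorphism of their spaces that preserves $\bar X$. By Lemma 2(1), it is also an isomorphism of the structures. So the certificate determines $[\mathfrak A,\bar X]$. ∎

We now handle two ultrametrics on the same set. We regard $(S,\delta_0,\delta_1,\kappa)$ as the structure with value $\kappa$ on singletons, $(\delta_0,\delta_1)$ on pairs, and $0$ on all other sets.

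**Lemma 5.** *Suppose that, under a definable condition on an $a$-tuple $\bar P$, we have two definable ultrametrics $\delta_0,\delta_1$ and a definable coloring $\kappa$ on $P_1$. If $a+22\le m$, then the family $\mathfrak U=(P_1,\delta_0,\delta_1,\kappa)$ is readable, in $O(n^2)$ further rounds.*

*Proof.* Let $\mathfrak U_j$ be the family of restrictions $\mathfrak U|_Z$ with $Z\subseteq P_1$ and $|Z|=j$. It has the $a+1$ parameters $(Z,\bar P)$. We show by induction on $j$ that it is readable. The cases $j\le1$ are immediate.

Let $j\ge2$. A witness consists of a node $v\in Z$, the set $Z'=Z\setminus\{v\}$, and nodes $u_0,u_1\in Z'$ such that $u_i$ is nearest to $v$ in $Z'$ under $\delta_i$. For every $w\in Z'$ we then have

$$\delta_i(v,w)=\max\{\delta_i(v,u_i),\delta_i(u_i,w)\}. \tag{4}$$

Indeed, "$\le$" is the ultrametric inequality. For "$\ge$", the choice of $u_i$ gives $\delta_i(v,u_i)\le\delta_i(v,w)$. The ultrametric inequality then gives $\delta_i(u_i,w)\le\delta_i(v,w)$.

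The certificate consists of $\kappa(v)$, the memberships of $v$ in $X_1,\dots,X_8$, the distances $\delta_0(v,u_0)$ and $\delta_1(v,u_1)$, and the class

$$[\mathfrak U|_{Z'},\bar X,\{u_0\},\{u_1\}].$$

This class involves ten sets. It is definable by Lemma 4 applied to $\mathfrak U_{j-1}$, since $(a+1)+10+11\le m$. The rest of the step uses at most $a+14$ variables.

If two instances have the same certificate, then by (4) an isomorphism between their restrictions to $Z'$ that respects $\bar X,u_0,u_1$ extends to $v$. So the certificate determines $[\mathfrak U|_Z,\bar X]$.

Each of the at most $n$ steps takes $O(n)$ rounds. Finally, substitute $Z=P_1$. ∎

*Proof of Theorem 3.* For disjoint $S,B\subseteq V$, let $H_{S,B}$ be the structure $e\mapsto H(e\cup B)$ on $S$. We show by induction on $j$ that the family of all $H_{S,B}$ with $|S|=j$ is readable. It has two parameters. For $j=0$, the class is determined by $H(B)$.

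Let $j\ge1$. A witness for $(S,B,\bar X)$ consists of

- a node $v\in S$ and the sets $S'=S\setminus\{v\}$ and $B'=B\cup\{v\}$;
- a good tuple $\bar Y_0$ for $H_{S',B}$ and a good tuple $\bar Y_1$ for $H_{S',B'}$.

Witnesses exist, and by induction the condition is definable. Write

$$U(H_{S',B},\bar Y_0)=(S',\delta_0,\kappa_0),\qquad U(H_{S',B'},\bar Y_1)=(S',\delta_1,\kappa_1),$$

and let $\mathfrak U=(S',\delta_0,\delta_1,(\kappa_0,\kappa_1))$. By induction and Lemma 2(2), these functions are definable from the 15 parameters $(S',B,B',\bar Y_0,\bar Y_1)$. Since $15+22\le40$, Lemma 5 shows that $[\mathfrak U,\bar X]$ is definable.

The certificate consists of the memberships of $v$ in $X_1,\dots,X_8$ and the three classes

$$[H_{S',B},\bar Y_0],\qquad[H_{S',B'},\bar Y_1],\qquad[\mathfrak U,\bar X].$$

It involves 25 variables in total.

Suppose that two instances have the same certificate. The last class gives one bijection $\varphi$ between their sets $S'$ that preserves $\bar X$ and both colored ultrametric spaces. By Lemma 2(1), $\varphi$ is an isomorphism both of the structures $H_{S',B}$ and of the structures $H_{S',B'}$. The first records $H_{S,B}$ on the sets avoiding $v$, and the second records it on the sets containing $v$. So $\varphi$, extended to match the two nodes $v$, is an isomorphism of the pairs $(H_{S,B},\bar X)$. This completes the induction.

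Each of the $n$ steps takes $O(n^2)$ rounds. Substituting $S=V$ and $B=\emptyset$ shows that $[H,X_1]$ is definable in $O(n^3)$ rounds. ∎

#### Proof of Proposition 2 (Section 3.4)

In Eq. (1), write the weight as $w_{k,l,I}$. The choices $\mathbb 1_{I=k}$, $\mathbb 1_{I=l}$ and $\mathbb 1_{I=k=l}$ give a sum over subsets, a sum over supersets, and the identity. We use the identity to carry earlier channels along. Only finitely many feature vectors occur, so an MLP can apply any function to them exactly.

Let $V_i=V\times\{i\}$ and $r_i(W)=|W\setminus V_i|$.

**Initial colors.** The sum of channel $(i,j)$ of $\hat H$ over the subsets of $W$ is $|X_i\cap X_j|$. So after one layer each position knows these numbers, and hence $|W|$ and $r_i(W)$.

For each $i$ and $a$, form channels that hold the first $d$ channels of $\hat H(T)$ when $T\subseteq V_i$ and $|T|=a$, and zero otherwise. Sum them over the subsets of $W$ and select $a=|X_i|$. The only contribution comes from $T=X_i\times\{i\}$, so the result is $H(X_i)$. This gives $c_0$ after two layers.

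**One round.** Fix $i$ and a color $\gamma$ of round $t$. For each $a$, form the channel that indicates $c_t(H,W)=\gamma$ and $r_i(W)=a$. Sum it over supersets. At a position $T$ disjoint from $V_i$, select $a=|T|$. The supersets $W$ of $T$ with $r_i(W)=|T|$ are exactly the sets $T\cup(Y\times\{i\})$. So we obtain

$$g(T)=\big|\{Y\subseteq V:c_t(H,T\cup(Y\times\{i\}))=\gamma\}\big|.$$

Next, for each $a$, form the channel that holds $g(T)$ when $T\cap V_i=\emptyset$ and $|T|=a$, and zero otherwise. Sum it over the subsets of $W$ and select $a=r_i(W)$. The result is $g(W\setminus V_i)$. It is positive exactly when $\gamma$ belongs to the $i$-th set in Definition 3.

Doing this for all $i$ and $\gamma$ in parallel gives $c_{t+1}$ in two layers. ∎

#### Proof of Theorem 1 (Section 3.1)

Replacing $\mathcal K$ by the union of its images under $\mathrm{Sym}(V)$, we may assume that it is invariant. The quotient $Q=(\mathcal K\times2^V)/\mathrm{Sym}(V)$ is compact and Hausdorff. The map $(H,e)\mapsto F(H)(e)$ is a continuous function on $Q$. So is $(H,e)\mapsto\mathcal N(\hat H)(e\times\{1\})$, for every EHNN $\mathcal N$.

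Let $t$ be as in Theorem 3, and let $(H,e)$ and $(H^*,e^*)$ represent different points of $Q$. Then

$$c_t(H,(e,\emptyset,\dots,\emptyset))\ne c_t(H^*,(e^*,\emptyset,\dots,\emptyset)).$$

By Proposition 2 applied to $\{H,H^*\}$, a scalar EHNN of depth $2t+2$ separates these two points.

By the Stone–Weierstrass theorem, each coordinate of $F$ is a uniform limit on $Q$ of polynomials in the outputs of such networks. Run the finitely many networks needed for error $\epsilon/2$ in parallel. Then approximate the polynomials within $\epsilon/2$ by a final MLP on the compact set of their outputs. ∎

#### Proof of Theorem 4 (Section 3.4)

Let $N=2^{mn}$. The network maintains an ordered partition of the positions. Each position stores the rank of its class in $N$ one-hot channels, and initially there is one class.

Suppose each position has computed a bit. We *split* by this bit as follows. Form the $2N$ one-hot channels for the pairs (rank, bit), and sum them over all positions. Every position now knows which pairs occur. It takes as its new rank the rank of its own pair among these, in lexicographic order. It also appends the indicator vector of the occurring pairs to a transcript.

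First split by all bits of $c_0$. Then, in each of the $t=O(n^3)$ rounds, compute for every $i\in[m]$ and $r\in[N]$ the bit saying that some $\bar X[Y/i]$ has rank $r$. This is done as in Proposition 2, with the ranks held at the start of the round. Split by these $mN$ bits in a fixed order. The output is the transcript.

There are $O(tN+\log n)$ splits, and all values are integers of magnitude polynomial in $N$. Every operation at a position is a selection, a comparison or an addition. So the network can be built from ReLU units with total size polynomial in $N$.

Isomorphic inputs give equal transcripts, by equivariance. Conversely, suppose that the transcripts are equal. By induction on the splits, equal ranks in the two inputs encode equal sequences of bits. By induction on the rounds, equal final ranks then imply equal colors $c_t$. Rank 1 occurs in both inputs, so they are isomorphic by Theorem 3. ∎

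#### Proof of Proposition 1 (Section 3.1)

For $T\subseteq[4]$, define two functions:

- $\phi(T)=1$ on $\{1,3\},\{2,4\}$, and $\phi(T)=-1$ on $\{1,4\},\{2,3\}$;
- $\psi(T)=1$ on $\{1\},\{2\}$, and $\psi(T)=-1$ on $\{3\},\{4\}$.

Both vanish elsewhere. The group $D=\langle(1\,2),(1\,3)(2\,4)\rangle$ multiplies $\phi$ and $\psi$ by sign characters $\alpha$ and $\beta$, respectively. The product $\alpha\beta$ equals $-1$ on $(1\,2)$, $(3\,4)$, $(1\,3)(2\,4)$ and $(1\,4)(2\,3)$. Every subset of $[4]$ is fixed by one of these four elements.

Let $V$ consist of two copies of $[4]$. Let $H^\pm$ have five channels: the indicator of the nodes of the first copy, and

$$\phi\otimes\phi,\qquad\phi\otimes\psi,\qquad\psi\otimes\phi,\qquad\pm\,\psi\otimes\psi.$$

An isomorphism from $H^+$ to $H^-$ preserves each copy. By the last channel, it is a pair $(g_1,g_2)\in D\times D$. It must satisfy

$$\alpha(g_1)\alpha(g_2)=\alpha(g_1)\beta(g_2)=\beta(g_1)\alpha(g_2)=1,\qquad\beta(g_1)\beta(g_2)=-1.$$

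Multiplying the four equations gives $1=-1$. So $H^+\not\cong H^-$.

For a character $\chi=(\chi_1,\chi_2)$ of $D\times D$, let $\mathcal M_\chi$ be the space of functions on $2^V$ that transform by $\chi$. If $\chi_1$ or $\chi_2$ equals $\alpha\beta$, then $\mathcal M_\chi=0$, since every set is fixed by an element on which $\chi=-1$. Consider

$$\mathcal M=\mathcal M_{(1,1)}\oplus\mathcal M_{(\alpha,\alpha)}\oplus\mathcal M_{(\alpha,\beta)}\oplus\mathcal M_{(\beta,\alpha)}\oplus\mathcal M_{(\beta,\beta)}.$$

The product of functions from two different nontrivial summands is zero. So $\mathcal M$ is an algebra, and the map $\theta$ that negates only the last summand is an automorphism of it.

The map $\theta$ commutes with every layer (1), because the linear part preserves each $\mathcal M_\chi$ and the bias is invariant. It also commutes with every MLP, because an MLP agrees with a polynomial on any finite set. Since $\theta H^+=H^-$, each hidden channel on $H^-$ is the image under $\theta$ of that channel on $H^+$. Finally, $\theta$ does not change the value at $\emptyset$, where all nontrivial summands vanish. ∎

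#### Proofs of Corollaries 1 and 2 (Section 4)

For Corollary 1, run the refinement on both hypergraphs together, renaming the colors by integers after each round. There are $2\cdot2^{40n}$ tuples and $O(n^3)$ rounds. By Theorem 3, the hypergraphs are isomorphic exactly when the two tuples of empty sets receive the same color.

For Corollary 2, the statements $|V|=n$ and $|X_i\cap X_j|=a$ can be written with a bounded number of additional variables, by removing one element at a time and reusing variables. For fixed $n$, simple hypergraphs have finitely many colors in each round. By induction on $t$, the statement $c_t(H,\bar X)=\gamma$ is therefore expressible, with each round quantifying over the same variables $X_1,\dots,X_{40}$.

Take the sentence stating that $|V|=n$ and that the tuple of empty sets has the same color $c_t$ as in the given hypergraph. By Theorem 3, it defines that hypergraph up to isomorphism. ∎
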